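# Collecting the Value of Reward Lookahead in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a problem with $S$ states, $A$ actions and horizon $H$, seeing rewards $L$ steps in advance can raise the value by a factor of order $n=SAH$. Using this information optimally is a planning problem whose state space is exponential in $L$, and known tractable policies can lose a polynomial factor. We study what fraction of the optimal lookahead value a computationally bounded agent can collect. For every environment, lookahead range and finitely supported non-negative reward distribution, we determine the value up to a factor $3\ln(4n)$ through an explicit convex program, and we attain this ratio in polynomial time. We then attain the ratio $1-\epsilon$ in quasi-polynomial time. Under the exponential time hypothesis, the dependence on $\epsilon$ is optimal up to logarithmic factors in the exponent. Both guarantees are independent of $L$ and of the scale of the rewards, and both extend to noisy forecasts that are revised over time. In contrast, with transition lookahead, even approximating the value within an exponential factor is PSPACE-hard.

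## 1 Introduction

In many sequential decision problems, part of the future payoff is announced before the agent acts. Electricity prices are posted a day ahead, rides are booked in advance, and congestion is forecast. Merlis, Baudry and Perchet (2024) modeled this in reinforcement learning (RL) as *reward lookahead*. They showed that ignoring the lookahead can cost a factor of order $SAH$, and that the loss is largest for *long-shot* rewards, which are large and rare.

Their formula for the lookahead value holds for the worst-case reward distribution. For a given distribution, they left open how to plan with multi-step lookahead, even approximately. The direct approach appends the observed rewards to the state, at a cost exponential in $L$.

As an illustration, consider a driver who sees bookings for the next $L$ steps. Heading toward one booking changes which others can be served, including those that have not yet appeared. The best route can therefore depend on the entire list. When good bookings are rare, the value is also far below the range of the returns, so a guarantee with additive error says little. The meaningful question is what *fraction* of the optimal income the driver can secure.

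In this paper, we study the competitive ratio between an efficient agent and the optimal agent that has the same information. Our contributions are as follows.

**(i)** We characterize the lookahead value of every instance, up to a factor $3\ln(4SAH)$, by a convex program over occupancy measures with one entropy constraint per state-action.

**(ii)** We give a polynomial-time planner with this ratio. The best earlier multiplicative guarantee that we know of, for general $L$, is the factor $SAH$ obtained by ignoring the lookahead.

**(iii)** We give a $(1-\epsilon)$-competitive planner that runs in quasi-polynomial time for every $L$.

**(iv)** We show that exponential dependence on $1/\epsilon$ is necessary, and that no comparable guarantee exists for cost minimization or for transition lookahead.

The positive results hold whenever the reward is a sum of non-negative terms driven by independent exogenous Markov chains. This includes imperfect predictions and rewards that persist over time. We do not settle whether a constant ratio is achievable in polynomial time.

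**Related Work.** One-step lookahead admits Bellman equations on the original state space (Merlis, 2024). With two or more steps of transition lookahead, exact discounted planning is NP-hard (Pla et al., 2026a). Pla et al. (2026b) give an additive approximation scheme whose running time is a polynomial of degree proportional to $L$. Merlis (2026) and Lu et al. (2026) obtain tractability by processing the lookahead in batches, and optimize within that class. As Section 5 shows, batching can lose a polynomial factor.

Multiplicative comparison with the optimal online policy is also studied in Bayesian matching and stopping (Papadimitriou et al., 2021; AmaniHamedani et al., 2026). Cristi and Oren (2024) compare one-step and full lookahead on graphs.

Our proofs draw on several known ideas. Affine and polynomial decision rules are standard restrictions in multistage optimization (Ben-Tal et al., 2004; Bampou and Kuhn, 2011). Abbasi-Yadkori et al. (2014) optimize over signed occupancy measures, penalize their negative part and round by taking the positive part. They compete with a chosen feature class, whereas we prove that specific classes compete with all policies. The entropy inequality behind our program is the one used by Impagliazzo et al. (2014) to prove Chang's inequality. Noise smoothing followed by truncation is a classical tool on product spaces (O'Donnell, 2014). Our lower bounds embed the interactive proofs of Lund et al. (1992), Shamir (1992) and Shen (1992), following the use of such proofs for stochastic optimization by Condon et al. (1997).

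## 2 Preliminaries

We consider a known episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, transition kernels $P_h$ and initial distribution $\mu$. Throughout, $n=SAH$ and $x^\pm=\max\{\pm x,0\}$.

### 2.1 Lookahead Policies and Values

In the model of Merlis et al. (2024), the reward tables $\mathcal R_h=\{R_h(s,a)\}_{s,a}$ are non-negative, independent across steps and independent of the transitions. Entries of one table may be correlated. At step $h$, the agent observes $\mathcal R_h,\dots,\mathcal R_{h+L-1}$. We work in a more general model.

**Definition 1.** A *factored reward model* consists of $m$ Markov chains $(Z_h^i)_{h\in[H]}$, called *factors*, each with at most $B$ states. The factors are independent of each other and of the transition randomness. The reward is
$$R_h(s,a)=\sum_{i=1}^m r^i_h(s,a,Z^i_h),\qquad r_h^i\ge0 .$$
At step $h$, the agent observes $s_h$ and $Z_h=(Z^1_h,\dots,Z^m_h)$ before acting.

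The pair $(s_h,Z_h)$ is the state of an MDP, so policies of the form $\pi_h(a\mid s,z)$ suffice. We write $V^\pi$ for the expected total reward and $V^*$ for its maximum. The optimal value of an agent that observes no factors is $V^{0,*}\le V^*$. Factor states of probability zero are discarded.

**Remark 1.** To recover $L$-step lookahead, use one factor per step $t$. It equals $\mathcal R_t$ at times $t-L<h\le t$ and is blank otherwise. Then $Z_h$ is exactly the lookahead window, and $V^*$ is the optimal lookahead value $V^{L,*}$. If the entries of each table are independent, use one factor per entry instead.

**Remark 2.** A factor may also be a Markovian forecast that is revised at every step, with $r^i_h$ the conditional mean reward. It may pay at many steps, as with a goal location or the congestion level of a road. Rewards can thus be correlated over time.

The input lists $\mu$, $P$, the factor chains and the functions $r^i_h$ as rational numbers. Its length is $N\ge\max\{n,mB\}$. A *planner* is a randomized algorithm that reads the input and plays an episode. It is *$\alpha$-competitive* if its expected reward is at least $\alpha V^*$ on every input. Its running time includes all action choices.

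### 2.2 Occupancy Measures

Let $d_h^*(s)$ be the largest probability with which a policy reaches $s$ at step $h$. Define $d^*_t(s'\mid s_h=s)$ in the same way for an agent that starts from $s$ at step $h$. We discard unreachable states and write $\mathcal X=\{(h,s,a):d_h^*(s)>0\}$.

For a function $f$ of $Z_h$, let $(\mathcal B_hf)(z')=\mathbb E[f(Z_h)\mid Z_{h+1}=z']$. A *flow* is a family of real functions $d_h(s,a\mid z)$, for $(h,s,a)\in\mathcal X$, such that
$$\sum_a d_1(s,a\mid\cdot)=\mu(s),\qquad \sum_{a'} d_{h+1}(s',a'\mid\cdot)=\sum_{s,a}P_h(s'\mid s,a)\,\mathcal B_h d_h(s,a\mid\cdot). \tag{1}$$
Flows may take negative values. The reward of a flow is
$$J(d)=\sum_{(h,s,a)\in\mathcal X}\mathbb E\big[d_h(s,a\mid Z_h)R_h(s,a)\big].$$
The non-negative flows are exactly the conditional occupancy measures $\Pr\{s_h=s,a_h=a\mid Z_h=z\}$ of policies (Lemma 1). A flow has *degree* at most $k$ if each of its functions is a sum of terms that depend on at most $k$ factors each.

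Any flow defines a policy $\pi[d]$, which plays $a$ with probability proportional to $d_h(s,a\mid z)^+$. If all these weights vanish, it plays arbitrarily. To price negative mass, we use
$$W_h(s,z)=\sum_{t\ge h}\sum_{s',a}d_t^*(s'\mid s_h=s)\,\mathbb E[R_t(s',a)\mid Z_h=z].$$
This is the long-shot upper bound of Merlis et al. (2024), started from $(h,s,z)$. Define
$$G(d)=J(d)-\sum_{\mathcal X}\mathbb E\big[d_h(s,a\mid Z_h)^-\,W_h(s,Z_h)\big],$$
$$\operatorname{neg}(d)=\max_{(h,s,a)\in\mathcal X}\ \max_{i,x}\ \frac{\mathbb E[d_h(s,a\mid Z_h)^-\mid Z_h^i=x]}{d^*_h(s)}.$$

**Proposition 1.** Every flow satisfies $V^{\pi[d]}\ \ge\ G(d)\ \ge\ J(d)-n^2\operatorname{neg}(d)\,V^{0,*}$.

The error is relative to $V^{0,*}$, however large or rare the rewards are. This is why $\operatorname{neg}(d)$ conditions on one factor: negative mass must remain small even when a long shot is realized.

Let $\mathcal F_k$ be the set of flows of degree at most $k$ whose orthogonal components, defined in Appendix A, are bounded in absolute value by $2^kd^*_h(s)$.

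**Proposition 2.** For $k\ge1$ and $\delta\in(0,1)$, there is a planner with running time $\operatorname{poly}(N^k,1/\delta)$ and expected reward at least $\max_{d\in\mathcal F_k}G(d)-\delta V^{0,*}$.

The planner samples the penalty in $G$ and solves one linear program. Both propositions are proved in Appendix A. It remains to show that $\mathcal F_k$ contains a good flow.

## 3 Competitiveness in Polynomial Time

Imagine $m$ agents, where agent $i$ observes only factor $i$ and collects only $r^i$. If their occupancy measures are marginals of a single policy, they have a common mean $\bar d$. This condition alone is weak, since it lets one decision react to every factor at once.

A second condition limits these reactions. Given the factors, the probability of visiting $(h,s,a)$ never exceeds $d_h^*(s)$. A visit therefore carries at most $\ln(d^*_h(s)/\bar d_h(s,a))$ nats of information about the factors. Because the factors are independent, they must share this budget.

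This suggests the following program. Its variables are non-negative flows $d^1,\dots,d^m$, where $d^i$ depends only on factor $i$, and their common mean $\bar d$:
$$
\begin{aligned}
\Psi=\max\ &\sum_{i=1}^m\sum_{\mathcal X}\mathbb E\big[d^i_h(s,a\mid Z_h^i)\,r^i_h(s,a,Z^i_h)\big]\\
\text{s.t. }\ &\mathbb E\big[d^i_h(s,a\mid Z^i_h)\big]=\bar d_h(s,a)\quad\text{for all } i,\\
&\sum_{i=1}^m\mathbb E\Big[d_h^i(s,a\mid Z_h^i)\ln\frac{d_h^i(s,a\mid Z_h^i)}{\bar d_h(s,a)}\Big]\le\bar d_h(s,a)\ln\frac{d_h^*(s)}{\bar d_h(s,a)} .
\end{aligned}\tag{2}
$$
The constraints range over $\mathcal X$, and both sides of the last one are zero when $\bar d_h(s,a)=0$. Relative entropy is jointly convex, so (2) is a convex program with $O(nmB)$ variables.

**Theorem 1** (Logarithmic ratio; see Appendix B for the proof). Let $\theta=1/(2\ln(4n))$. The following hold in every factored reward model, and in particular for every lookahead range.

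*Value:* $\displaystyle \frac{\Psi}{3\ln(4n)}\le V^*\le\Psi$.

*Policy:* If $(\bar d,d^1,\dots,d^m)$ solves (2), then the policy
$$\pi_h(a\mid s,z)\ \propto\ \Big(\bar d_h(s,a)+\theta\sum_{i=1}^m\big(d^i_h(s,a\mid z^i)-\bar d_h(s,a)\big)\Big)^+ \tag{3}$$
has value at least $\Psi/(3\ln(4n))$.

*Computation:* There is a $1/(3\ln(4n))$-competitive planner with running time $\operatorname{poly}(N)$.

*Proof sketch.* The marginals of an optimal policy are feasible for (2), so $V^*\le\Psi$. Conversely, the expression inside (3) is a flow of degree one, and its reward is at least $\theta\Psi$. Its normalized increments $u_i=d^i/\bar d-1$ are independent and bounded below by $-1$. The entropy constraint gives
$$\mathbb E\,e^{-\sum_iu_i}\le d^*/\bar d,$$
which makes the negative mass at most $\theta e^{-1/\theta}$ relative to $d^*$. Propositions 1 and 2 finish the proof. ∎

Following one of the $m$ agents at random guarantees only $\Psi/m$. Policy (3) instead follows all of them simultaneously, each with weight $\theta$. These weights can sum to far more than one, and the entropy constraint keeps the result nearly feasible.

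## 4 Competitiveness Beyond Polynomial Time

Flows of higher degree can account for interactions between rewards. We show that logarithmically many factors at a time suffice to recover almost all of the value.

**Theorem 2** (Approximation scheme; see Appendix C for the proof). Let $\epsilon\in(0,1)$ and $k=\lceil\frac2\epsilon\ln\frac{8n^2}{\epsilon}\rceil$. The following hold in every factored reward model.

*Value:* $(1-\tfrac{3\epsilon}4)V^*\le\max_{d\in\mathcal F_k}G(d)\le V^*$.

*Computation:* There is a $(1-\epsilon)$-competitive planner with running time $N^{O(k)}$.

*Proof sketch.* Run an optimal policy after replacing each factor, with probability $\epsilon/2$, by an independent simulated copy of its entire path. The policy sees an input with the correct law, and the transitions do not depend on the factors. It therefore still collects the reward of every factor that was kept. In the resulting flow, interactions among more than $k$ factors are damped by at least $(1-\epsilon/2)^{k+1}$. Deleting them preserves both (1) and the reward, and creates little negative mass. ∎

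This argument uses two properties: the observed randomness does not affect the transitions, and discarding a factor loses only its own share of the objective. The next result shows that both are needed, and that the exponent $1/\epsilon$ cannot be improved.

The randomized exponential time hypothesis (ETH) rules out bounded-error algorithms that solve 3-SAT on $v$ variables in time $2^{o(v)}$. Under *transition lookahead*, the agent sees the realized successor of every state-action for the next $L$ steps. As in Merlis (2026), successors are independent across steps and may be correlated within a step.

**Theorem 3** (Limits; see Appendix D for the proof). The following hold when $L$ is part of the input.

*Accuracy:* Under randomized ETH, no $(1-\epsilon)$-competitive planner for reward lookahead runs in time $2^{o(1/\epsilon)}N^{\operatorname{polylog}N}$. Estimating $V^{L,*}$ within a factor $1\pm\epsilon$, with $1/\epsilon$ given in unary, is PSPACE-hard.

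*Costs:* If the tables contain non-negative costs to be minimized, it is PSPACE-hard to decide whether the optimal cost is zero.

*Transition lookahead:* It is PSPACE-hard to distinguish an optimal value of $1$ from one of at most $2^{-\sqrt n}$.

*Proof sketch.* The agent plays the prover in an interactive proof. The verifier's challenges are stored in future reward tables, so they enter the lookahead window one at a time. The MDP state holds only the verifier's logarithmic workspace. Whenever the verifier needs a challenge, the agent reports it, and the report may be audited when the corresponding table pays out. A protocol with $T$ rounds yields a value gap of order $1/T$. With transition lookahead, a failed audit can end the episode, so repetition amplifies the gap. ∎

The complexity of relative accuracy $\epsilon$ is thus $\exp(\tilde\Theta(1/\epsilon))$, where the tilde hides powers of $\log(N/\epsilon)$. Theorem 2 also implies that no constant ratio for reward lookahead is NP-hard, unless NP has randomized quasi-polynomial algorithms.

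## 5 Examples

**Delayed corridor.** Let $H=2L-1$. The agent may wait at a root state or enter a one-way corridor. Entering at step $t\le L$ pays an independent Bernoulli$(p)$ reward at step $t+L-1$, and nothing else pays. This reward becomes visible exactly at step $t$, so $V^{L,*}=1-(1-p)^L$, which is about $Lp$ for small $p$.

An adaptive batching policy (Merlis, 2026) sees the reward in time only if it starts a batch of length $L$ at step $t$. At most one such batch can start in $\{1,\dots,L\}$, and any other entry is blind. Its value is therefore at most $2p$, a loss of order $L=\Theta(\sqrt n)$. An additive guarantee is vacuous once its error exceeds $Lp$. Theorems 1 and 2 hold for every $p$.

**Congested roads.** Suppose that each of $m$ roads alternates between free and congested according to its own Markov chain. The driver sees the current condition of all roads and earns more on free ones. Dynamic programming uses $S2^m$ states, while program (2) has $O(nm)$ variables. The ratio in Theorem 1 does not depend on how slowly the chains mix.

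**Balls and bins.** This example shows that the gap between $\Psi$ and $V^*$ can be nearly logarithmic. Take $A=q^q$ and $L=H=q+1$. The first action selects one of $q$ absorbing states, with $A/q$ actions leading to each. At every later step, one uniformly random absorbing state pays $1$ for all actions.

The value $V^*$ is the expected maximum load of $q$ balls in $q$ bins, which is $O(\log q)$. In (2), let agent $i$ move to the state that its factor rewards, randomizing uniformly among equivalent actions. Each factor uses at most $\ln q$ nats, and each budget is at least $\ln A=q\ln q$. Hence $\Psi=q$, and $\Psi/V^*=\Omega(\log n/(\log\log n)^2)$.

## 6 Conclusions and Future Work

We showed that long reward lookahead does not prevent multiplicative approximation. A logarithmic fraction of its value can be collected in polynomial time, and a $1-\epsilon$ fraction in quasi-polynomial time. Transition lookahead admits no such guarantee, so the two types of information differ sharply in computational terms.

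The main open question is whether polynomial time suffices for a constant ratio, or for $1-\epsilon$ with fixed $\epsilon$. The last example shows that this would require more than program (2). Our planners also assume a known, explicitly listed model, and the planner of Theorem 2 is not practical. It would be interesting to learn policies of the form (3) from interaction.

## References

- Y. Abbasi-Yadkori, P. Bartlett, A. Malek. Linear programming for large-scale Markov decision problems. ICML, 2014.
- A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.
- D. Bampou, D. Kuhn. Scenario-free stochastic programming with polynomial decision rules. CDC, 2011.
- A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 2004.
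- A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Computing*, 1997.
- A. Cristi, S. Oren. Planning against a prophet: A graph-theoretic framework for making sequential decisions. arXiv:2406.13911, 2024.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Mathematics*, 2014.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Lu, Z. Chen, T. Li, C. Wu, A. Wierman. Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887, 2026.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.
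- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
- N. Merlis, D. Baudry, V. Perchet. The value of reward lookahead in reinforcement learning. NeurIPS, 2024. arXiv:2403.11637.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. EC, 2021.
- C. Pla, H. Richard, M. Abeille, N. Merlis, V. Perchet. On the hardness of reinforcement learning with transition look-ahead. AISTATS, 2026a. arXiv:2510.19372.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026b.
- A. Shamir. IP = PSPACE. *JACM*, 1992.
- A. Shen. IP = PSPACE: Simplified proof. *JACM*, 1992.

## Appendix A Proofs for Occupancy Measures

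Let $\mathbb E_i$ denote averaging over factor $i$. For a function $f$ of $Z_h$ and $I\subseteq[m]$, the *orthogonal component* of $f$ on $I$ is
$$f_I=\prod_{i\in I}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,f .$$
We use the following standard facts (O'Donnell, 2014, Chapter 8).

- We have $f=\sum_If_I$, and the components are orthogonal in $L^2$.
- The component $f_I$ depends only on $z^I$ and satisfies $\mathbb E_if_I=0$ for $i\in I$. These properties determine the decomposition.
- We have $\|f_I\|_\infty\le2^{|I|}\|f\|_\infty$.

For a flow $d$, we write $d_I$ for the family of $I$-components of its functions.

**Lemma 1.**

(a) The non-negative flows are exactly the conditional occupancy measures of policies. They satisfy $d_h(s,a\mid z)\le d_h^*(s)$, and $J(d)$ is the value of the policy.

(b) A family $d$ is a flow if and only if $d_\emptyset$ satisfies (1) and every $d_I$ with $I\neq\emptyset$ satisfies (1) with $\mu$ replaced by $0$.

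(c) If $d$ is a flow and $\lambda_0=1,\lambda_1,\lambda_2,\dots$ are real numbers, then $d'=\sum_I\lambda_{|I|}d_I$ is a flow, and $J(d')=\lambda_1J(d)+(1-\lambda_1)J(d_\emptyset)$.

*Proof.* (a) Under any policy, $Z_{h+1}$ is independent of $(s_h,a_h)$ given $Z_h$. Conditioning on $Z_h$ gives (1). Conversely, if $d$ is a non-negative flow, induction on $h$ using (1) shows that $\pi[d]$ has conditional occupancy measure $d$. Given the paths of all factors, a policy is an ordinary Markov policy for $P$, so it reaches $s$ at step $h$ with probability at most $d_h^*(s)$. The formula for the value follows by conditioning on $Z_h$.

(b) By independence, $\mathcal B_h$ is the tensor product of the corresponding operators for the individual factors. Each of these preserves constants and means. Hence $(\mathcal B_hf)_I=\mathcal B_h(f_I)$. Now take components in (1).

(c) By (b), $d'$ is a flow. Each $R_h(s,a)$ has degree at most one, so orthogonality gives $J(d_I)=0$ for $|I|\ge2$. The formula follows from the linearity of $J$. ∎

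**Proof of Proposition 1.** Let $V_h(s,z)$ and $Q_h(s,a,z)$ be the value functions of $\pi=\pi[d]$, with $V_{H+1}=0$. For $h<H$, the Bellman equation and (1) give
$$
\begin{aligned}
\sum_{s,a}\mathbb E\big[d_h\,(Q_h-R_h)\big]
&=\sum_{s,a,s'}P_h(s'\mid s,a)\,\mathbb E\big[d_h(s,a\mid Z_h)V_{h+1}(s',Z_{h+1})\big]\\
&=\sum_{s',a'}\mathbb E\big[d_{h+1}V_{h+1}\big].
\end{aligned}
$$
For $h=H$ the left side is zero. Also, $\sum_{s,a}\mathbb E[d_1V_1]=V^\pi$. Summing over $h$ yields
$$J(d)-V^\pi=\sum_{\mathcal X}\mathbb E\big[d_h\,(Q_h-V_h)\big].$$
By the definition of $\pi$, we have $\sum_ad_h^+(Q_h-V_h)=0$ at every $(s,z)$. Since $Q_h\ge0$,
$$J(d)-V^\pi=\sum_{\mathcal X}\mathbb E\big[d_h^-(V_h-Q_h)\big]\le\sum_{\mathcal X}\mathbb E\big[d_h^-V_h\big].$$
Conditioning on the factor paths, as in Lemma 1(a), shows that $V_h\le W_h$. This proves $V^\pi\ge G(d)$.

For the second inequality, independence lets us write $W_h(s,z)=\sum_iW^i_h(s,z^i)$, where $W_h^i\ge0$ is the contribution of $r^i$. Put $w_h(s)=d_h^*(s)\,\mathbb E\,W_h(s,Z_h)$. Conditioning the $i$-th term on $Z_h^i$ gives
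$$\mathbb E\big[d_h(s,a\mid Z_h)^-W_h(s,Z_h)\big]\le\operatorname{neg}(d)\,w_h(s).$$
Concatenating policies shows that $d_h^*(s)\,d^*_t(s'\mid s_h=s)\le d^*_t(s')$. An agent without lookahead can head for any single triple, so $d_t^*(s')\,\mathbb ER_t(s',a)\le V^{0,*}$. Hence $w_h(s)\le nV^{0,*}$, and
$$\sum_{(h,s,a)\in\mathcal X}w_h(s)\le n^2V^{0,*}. \tag{4}$$
This proves the second inequality. ∎

**Proof of Proposition 2.** For each $(h,s,a)$, list the values of all components of order at most $k$ of $d_h(s,a\mid\cdot)/d_h^*(s)$. They form a vector $c_{h,s,a}$ of length at most $M=(mB+1)^k$, and
$$d_h(s,a\mid z)=d^*_h(s)\,\langle c_{h,s,a},\phi_h(z)\rangle$$
for a zero-one vector $\phi_h(z)$.

In these coordinates, $\mathcal F_k$ is defined by three sets of linear constraints: the centering conditions on the components, the equations of Lemma 1(b), and $\|c\|_\infty\le2^k$. Their total size is $N^{O(k)}$. They are feasible, since any policy that ignores the factors satisfies them. The objective $J$ is linear in $c$. The quantities $d^*$ and $W^i_h$ are computable in polynomial time by dynamic programming.

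When $w_h(s)>0$, let $\nu_{h,s}$ be the law of $Z_h$ reweighted by $W_h(s,\cdot)$. To sample it, choose $(i,x)$ with probability proportional to $\Pr\{Z_h^i=x\}W^i_h(s,x)$. Then set $z^i=x$ and draw the other factors from their marginals. The penalty in $G$ equals
$$\sum_{\mathcal X}w_h(s)\,\mathbb E_{z\sim\nu_{h,s}}\big[\langle c_{h,s,a},\phi_h(z)\rangle^-\big].$$
Replace each expectation by an average over $K$ samples, and call the resulting objective $\hat G$. With one auxiliary variable per sampled negative part, maximizing $\hat G$ over $\mathcal F_k$ is a linear program. Let $\hat d$ be its solution. The planner plays $\pi[\hat d]$.

The map $y\mapsto y^-$ is 1-Lipschitz and vanishes at zero. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum over $\|c\|_\infty\le2^k$ of the error of each average is at most
$$4\cdot2^k\,\mathbb E\Big\|\frac1K\sum_{t=1}^K\sigma_t\phi_h(z_t)\Big\|_1\le\frac{4\cdot2^kM}{\sqrt K},$$
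where the $\sigma_t$ are independent random signs. Take $K=\lceil(8\cdot2^kMn^2/\delta)^2\rceil$. By (4),
$$\mathbb E\sup_{\mathcal F_k}|\hat G-G|\le\tfrac\delta2V^{0,*}.$$
Therefore $\mathbb E\,G(\hat d)\ge\max_{\mathcal F_k}G-\delta V^{0,*}$, and Proposition 1 completes the proof. ∎

## Appendix B Proof of Theorem 1

**Upper bound.** Let $d$ be the conditional occupancy measure of an optimal policy. Set $\bar d=d_\emptyset$ and $d^i=d_\emptyset+d_{\{i\}}=\mathbb E[d\mid Z^i_h]$. By Lemma 1, each $d^i$ is a non-negative flow with mean $\bar d$. The objective of (2) at this point is $J(d)=V^*$.

Fix $(h,s,a)$ with $\bar d_h(s,a)>0$. Let $\kappa=\bigotimes_i\kappa_i$ be the law of $Z_h$. Let $\nu$ be its law given $\{s_h=s,a_h=a\}$, with marginals $\nu_i$. The density of $\nu$ with respect to $\kappa$ is $d/\bar d\le d^*/\bar d$, and that of $\nu_i$ with respect to $\kappa_i$ is $d^i/\bar d$. Since $\kappa$ is a product measure,
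$$\sum_i\mathrm{KL}(\nu_i\,\|\,\kappa_i)=\mathrm{KL}(\nu\,\|\,\kappa)-\mathrm{KL}\Big(\nu\,\Big\|\,\bigotimes_i\nu_i\Big)\le\ln\frac{d^*_h(s)}{\bar d_h(s,a)}.$$
Multiplying by $\bar d_h(s,a)$ gives the entropy constraint. Hence $V^*\le\Psi$.

**Lower bound and policy.** Now let $(\bar d,d^1,\dots,d^m)$ solve (2), and put
$$d^\theta=\bar d+\theta\sum_i(d^i-\bar d).$$
By Lemma 1(b), $d^\theta$ is a flow of degree at most one. By Lemma 1(a), $0\le d^i\le d^*$, so $d^\theta\in\mathcal F_1$. For $j\ne i$, the function $d^i-\bar d$ is centered and independent of $r^j$. Thus
$$J(d^\theta)=\theta\Psi+(1-\theta)J(\bar d)\ge\theta\Psi .$$

If $\bar d_h(s,a)=0$, then $d^\theta_h(s,a\mid\cdot)=0$. Otherwise, apply Lemma 3 with $p=\bar d_h(s,a)/d^*_h(s)$ and $u_i=d^i/\bar d-1$. Its hypothesis is the entropy constraint of (2). We obtain
$$\operatorname{neg}(d^\theta)\le\theta e^{-1/\theta}=\frac{\theta}{16n^2}.$$
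Policy (3) is $\pi[d^\theta]$. By Proposition 1 and $V^{0,*}\le V^*\le\Psi$,
$$V^*\ge V^{\pi[d^\theta]}\ge G(d^\theta)\ge\tfrac{15}{16}\theta\Psi\ge\frac{\Psi}{3\ln(4n)} .$$

**Computation.** Apply Proposition 2 with $k=1$ and $\delta=\theta/4$. The expected reward is at least
$$\Big(\frac{15}{16}-\frac14\Big)\theta\Psi=\frac{11\,\Psi}{32\ln(4n)}\ge\frac{V^*}{3\ln(4n)}.\qquad∎$$

## Appendix C Proof of Theorem 2

Proposition 1 gives $G(d)\le V^*$ for every flow. For the lower bound, let $d$ be the conditional occupancy measure of an optimal policy. Set $\rho=1-\epsilon/2$ and
$$d'=\sum_{|I|\le k}\rho^{|I|}d_I .$$
By Lemma 1(c), $d'$ is a flow, and $J(d')=\rho V^*+(1-\rho)J(d_\emptyset)\ge\rho V^*$. Since $0\le d\le d^*$, the components of $d'$ are bounded by $2^kd^*$. Hence $d'\in\mathcal F_k$.

Applying Lemma 4 to each function $d_h(s,a\mid\cdot)/d_h^*(s)$ gives
$$\operatorname{neg}(d')\le2\rho^{k+1}\le2e^{-\epsilon k/2}\le\frac{\epsilon}{4n^2}.$$
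By Proposition 1, $G(d')\ge(1-\tfrac{3\epsilon}4)V^*$. Proposition 2 with $\delta=\epsilon/4$ now gives a $(1-\epsilon)$-competitive planner. Since $1/\epsilon\le k$, its running time is $N^{O(k)}$. ∎

## Appendix D Proof of Theorem 3

A *recall game* has $T$ rounds and independent uniform challenges $\xi_1,\dots,\xi_T$ in a finite field $\mathbb F_q$. In round $t$, the player sees $\xi_1,\dots,\xi_t$ and chooses a move. A deterministic automaton then updates its state using $t$, the move and one challenge $\xi_{j(t)}$, where $j(t)\le t$ is fixed in advance. The value $\omega$ is the largest probability of ending in an accepting state.

**Lemma 2.** Let $\varphi$ be a CNF formula on $v$ variables, each occurring at most three times. For each statement below, one can construct in polynomial time a recall game that has $\omega=1$ if the statement is true, and $\omega\le1/2$ otherwise.

(a) The number of satisfying assignments is divisible by a given prime $q$, where $6v<q\le\operatorname{poly}(v)$. Here $T\le4v+1$.

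(b) A given quantified Boolean formula with matrix $\varphi$ is true. Here $T=O(v^2)$.

*Proof.* We check that the standard protocols have the required form. Let
$$F=\prod_{C}\Big(1-\prod_{\ell\in C}(1-\ell)\Big),$$
where $C$ ranges over the clauses and a literal $\ell$ is read as $x_i$ or $1-x_i$. This polynomial has degree at most three in each variable.

(a) We use the sum-check protocol of Lund et al. (1992). Put $g_0=0$. In round $t\le v$, the player sends a univariate polynomial $g_t$ of degree at most three. The automaton checks that $g_t(0)+g_t(1)=g_{t-1}(\xi_t)$ and stores $g_t$. In round $v+1$, it computes $g_v(\xi_{v+1})$. It then evaluates $F(\xi_2,\dots,\xi_{v+1})$, one literal per round. It accepts if all checks passed and the two values agree.

If the statement is true, the correct partial sums always pass. If it is false, acceptance requires an incorrect $g_t$ to agree with the correct partial sum at $\xi_{t+1}$. This has probability at most $3v/q\le1/2$. The automaton stores $O(1)$ field elements, so it has polynomially many states.

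(b) The protocol of Shen (1992) has perfect completeness, and soundness error at most $1/2$ over a field of polynomial size. It processes a fixed sequence of $O(v^2)$ quantifier and linearization operators, each acting on one variable. For each operator, the prover sends a univariate polynomial, here of degree at most three. The verifier checks it against the current claim, using at most the last challenge assigned to that variable. It then evaluates the polynomial at a fresh challenge. Each operator thus takes two rounds of a recall game and $O(1)$ stored field elements. The final evaluation of $F$ is as in (a). ∎

The restriction to three occurrences is harmless. Replace each occurrence by a fresh, innermost, existentially quantified variable, and tie the copies to the original by a cycle of implications. This increases the size linearly, so the problem in (b) is PSPACE-hard. By the sparsification lemma (Impagliazzo et al., 2001), ETH also rules out time $2^{o(v)}$ for satisfiability of such formulas.

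**Accuracy.** Given a recall game, set $L=T+1$ and $H=2T$. The MDP has one state for each automaton state, together with absorbing *audit states* $(j,c)\in[T]\times\mathbb F_q$.

- At step $t\le T$, an action consists of a move and a report $c\in\mathbb F_q$.
- With probability $1/(T+2-t)$, the agent then goes to $(j(t),c)$. Otherwise, the automaton is updated with $c$ in place of $\xi_{j(t)}$.
- At step $T+1$, accepting automaton states pay $1$.
- At step $T+j$, the audit state $(j,c)$ pays $\mathbb 1\{\xi_j=c\}$.

All other rewards are zero. The reward tables are independent across steps, and the window at step $t\le T$ reveals exactly $\xi_1,\dots,\xi_t$.

Each of the $T$ audits has probability $1/(T+1)$, as does finishing unaudited. These events are independent of $\xi$ and of the policy. For each $\xi$, a deterministic policy defines a sequence of moves and reports along the unaudited run. Its value is
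$$\frac{\mathbb E\big[\#\{\text{true reports}\}+\mathbb 1\{\text{accept}\}\big]}{T+1}\le\frac{T+\Pr\{\text{all reports are true and the run accepts}\}}{T+1}.$$
The moves form a legal strategy in the recall game, so the last probability is at most $\omega$. Optimal play with true reports attains this bound. Therefore
$$V^{L,*}=1-\frac{1-\omega}{T+1}. \tag{5}$$
With Lemma 2(b), equation (5) proves PSPACE-hardness of estimation, with $\epsilon=1/(8(T+1))$.

For the ETH bound, note that $\varphi$ is unsatisfiable if and only if its number of solutions is divisible by each of the first $v$ primes above $6v$. Indeed, their product exceeds $2^v$. For each prime, build the MDP from Lemma 2(a) and run the planner with $\epsilon=1/(4(T+1))$. Its expected return is at least $1-\epsilon$ if divisibility holds, and at most $1-2\epsilon$ otherwise. Returns lie in $\{0,1\}$, so $O(T^2\log v)$ independent runs per prime distinguish these cases with high probability. Since $1/\epsilon=O(v)$ and $N=\operatorname{poly}(v)$, the excluded running time would decide satisfiability in time $2^{o(v)}$.

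**Costs.** Use the same dynamics. Charge $1$ to rejecting automaton states at step $T+1$, and charge $\mathbb 1\{\xi_j\ne c\}$ to $(j,c)$ at step $T+j$. The total cost is one minus the previous return. By (5), the optimal cost is $(1-\omega)/(T+1)$, which is zero exactly when $\omega=1$.

**Transition lookahead.** Set $L=T+2$. Let $b_1,\dots,b_T$ be independent Bernoulli$(1/(T+1))$ flags, independent of $\xi$. For $j\in[T+1]$, the transition table of step $L+j-1$ is a function of $(\xi_j,b_{j-1})$, where $\xi_{T+1}$ and $b_0$ are void. The successor of a dummy state encodes this pair. At step $t\le T+1$, the agent therefore knows exactly $\xi_{\le t}$ and $b_{<t}$.

Steps $1,\dots,T+1$ are deterministic. The agent plays moves and reports as before, and its state also records its latest report. After reporting $c$ in round $t$, it may choose at step $t+1$ to enter an audit state $(t,c)$. If it never does, it enters an accepting state or an absorbing failure state, according to the automaton.

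The tables of steps $L,\dots,L+T$ enforce two rules:

- The audit state $(t,c)$ is sent to failure unless $b_1=\dots=b_{t-1}=0$, $b_t=1$ and $\xi_{j(t)}=c$.
- The accepting state is sent to failure unless all flags are zero.

Each equality concerns a single table, so it can be tested at the corresponding step.

If $\omega=1$, the agent plays a winning strategy, reports truthfully and enters the audit at the first raised flag. It survives with probability one.

Suppose that $\omega\le1/2$. Fix a deterministic policy and consider its run when no flag is raised. With probability at least $1/2$ over $\xi$, one of two cases occurs.

1. The run does not reach the accepting state. Then the agent fails whenever all flags are zero, which has probability at least $1/e$.
2. The run contains a false report, say in round $t$. Then the agent fails whenever $b_t$ is the first raised flag, since it makes that report before seeing $b_t$. This has probability at least $1/(e(T+1))$.

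The agent therefore fails with probability at least $1/(6(T+1))$.

Concatenate $K$ independent copies, reusing the states, and pay $1$ for surviving all of them. No random table of a copy is visible before that copy starts. The optimal value is thus $1$ if $\omega=1$, and at most $e^{-K/(6(T+1))}$ if $\omega\le1/2$. Since $n\le K\operatorname{poly}(v)$, a polynomially large $K$ makes the second value at most $2^{-\sqrt n}$. Lemma 2(b) completes the proof. ∎

## Appendix E Auxiliary Lemmas

In both lemmas, $Z^1,\dots,Z^m$ are independent and finitely supported.

**Lemma 3.** Let $p\in(0,1]$ and $\theta>0$. Let $u_i=u_i(Z^i)\ge-1$ have mean zero, and suppose that
$$\sum_i\mathbb E[(1+u_i)\ln(1+u_i)]\le\ln(1/p).$$
Then, for every $j$ and $x$,
$$\mathbb E\Big[\Big(p+p\theta\sum_iu_i\Big)^-\ \Big|\ Z^j=x\Big]\le\theta e^{-1/\theta}.$$

*Proof.* For $u\ge-1$,
$$e^{-u}-1+u\le(1+u)\ln(1+u)-u .$$
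Indeed, both sides and their first derivatives vanish at zero. Their second derivatives satisfy $e^{-u}\le1/(1+u)$ for $u>-1$, and the case $u=-1$ follows by continuity.

Write $D_i=\mathbb E[(1+u_i)\ln(1+u_i)]\ge0$. Taking expectations gives $\mathbb Ee^{-u_i}\le1+D_i\le e^{D_i}$. By independence and $e^{-u_j}\le e$,
$$\mathbb E\big[e^{-\sum_iu_i}\mid Z^j=x\big]\le e\prod_{i\ne j}e^{D_i}\le\frac ep .$$
Finally, the inequality $y^+\le e^{y-1}$ gives
$$\Big(p+p\theta\sum_iu_i\Big)^-=p\theta\Big(-\frac1\theta-\sum_iu_i\Big)^+\le p\theta\,e^{-1/\theta-1}\,e^{-\sum_iu_i}.$$
Taking the conditional expectation proves the claim. ∎

**Lemma 4.** Let $f(Z^1,\dots,Z^m)\in[0,1]$, $\rho\in(0,1)$, $k\ge1$ and $g=\sum_{|I|\le k}\rho^{|I|}f_I$. Then $\mathbb E[g^-\mid Z^j=x]\le2\rho^{k+1}$ for every $j$ and $x$.

*Proof.* The untruncated sum is
$$\sum_I\rho^{|I|}f_I=\prod_i\big(\rho\,\mathrm{Id}+(1-\rho)\mathbb E_i\big)f\ge0 .$$
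Hence $g^-\le|\tau|$, where $\tau=\sum_{|I|>k}\rho^{|I|}f_I$.

Fix $Z^j=x$, and define $f^0=\mathbb E_jf$ and $f^1=f|_{Z^j=x}-f^0$. These are functions of the other factors, each bounded by $1$ in absolute value. For $I\not\ni j$, we have $f_I=f^0_I$ and $f_{I\cup\{j\}}|_{Z^j=x}=f^1_I$. Therefore
$$\tau|_{Z^j=x}=\sum_{I\not\ni j,\ |I|>k}\rho^{|I|}f^0_I+\sum_{I\not\ni j,\ |I|\ge k}\rho^{|I|+1}f_I^1 .$$
Conditioning on $Z^j$ does not change the law of the other factors. By orthogonality, each of the two sums has $L^2$ norm at most $\rho^{k+1}$. Thus $\mathbb E[\,|\tau|\mid Z^j=x]\le2\rho^{k+1}$. ∎
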